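\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JJ}{\mathrm{JJ}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\upk}{\overline{\kappa}}
\newcommand{\downk}{\underline{\kappa}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sign}{sign}

\title{Every stationary point of spike and slab variational Bayes is rate optimal in high dimensional logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
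\maketitle

\begin{abstract}
Variational Bayes (VB) is computed by local search on a non-convex objective, but its guarantees in sparse logistic regression concern the global minimizer. For the spike and slab priors and mean-field family of Ray, Szab\'o and Clara, we prove that every stationary point contracts at the minimax rate in $\ell_2$ and prediction loss. This holds both for the Kullback-Leibler objective and for the Jaakkola-Jordan surrogate used in computation. The VB mass outside a fixed multiple of the rate is exponentially small, and for subgaussian designs the required sample size falls from $s_0^2\log p$ to $s_0\log p$. The guarantees apply to the output of coordinate ascent from any initialization. Inconsistent stationary points can appear once the slab parameter is lowered by a constant factor.
\end{abstract}

\section{Introduction}

Consider independent binary labels $Y_1,\dots,Y_n$ attached to feature vectors $x_1,\dots,x_n\in\R^p$ through the logistic model
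\begin{equation}\label{model}
P_\theta(Y_i=1)=\Psi(x_i^T\theta),\qquad \Psi(t)=\frac{e^t}{1+e^t}.
\end{equation}
We are interested in the case where $n\le p$ and the true parameter $\theta_0$ has only $s_0$ non-zero coordinates. A spike and slab prior expresses this sparsity directly, but its posterior is a mixture over $2^p$ models. Mean-field variational Bayes (VB) replaces the posterior by the closest product distribution $Q^*$ in Kullback-Leibler (KL) divergence.

Ray, Szab\'o and Clara \cite{rsc} proved that, for Laplace slabs and bounded compatibility constants, $Q^*$ gives expected mass $O(1/M_n)+o(1)$ to parameters with $\ell_2$ or prediction loss above a multiple of $\sqrt{M_ns_0\log p/n}$, where $M_n\to\infty$. For a normalized design with bounded entries, their theorem requires $n\gg s_0^2\log p$.

This theorem does not describe what is computed. The algorithm in \cite{rsc} replaces the KL objective by the upper bound of Jaakkola and Jordan \cite{jj}, and it searches only locally. The authors point out that its output may differ from $Q^*$. We close this gap and strengthen the theorem in three ways, keeping the prior and the variational family unchanged.
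\begin{enumerate}
\item The optimal rate holds simultaneously for \emph{all} stationary points of either objective, and for all points that solve the stationarity equations up to a constant error. Nothing is assumed about the value of the objective, the initialization or the size of the smallest signal.
\item The diverging factor $M_n$ is replaced by a constant, and the VB mass outside the resulting ball is at most $e^{-s_0\log p}$.
\item The design condition is weakened. For subgaussian designs and bounded $\|\theta_0\|_2$ it holds as soon as $n\gtrsim s_0\log p$.
\end{enumerate}
We also bound the number of sweeps that coordinate ascent needs to reach such a point. Finally, the calibration of the slab in \cite{rsc} turns out to be essential for the first statement: it can fail if the slab parameter is sixteen times smaller than the lower limit imposed there.

\textbf{Related work}. The proof in \cite{rsc} follows Ray and Szab\'o \cite{rs} in transferring exponential bounds for the exact posterior \cite{atchade,csv} to $Q^*$. Extensions to group sparsity \cite{komodromos,lin} also concern the global minimizer. For the exact or fractional posterior in sparse generalized linear models, see \cite{jg,lcm,lilu}. Ghosh, Bhattacharya and Pati \cite{gbp} give risk bounds for the optimum of the Jaakkola-Jordan objective and study the local stability of its iterations.

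The closest recent results are for linear regression. Huang, Zhang and Zhang \cite{hzz} and Li, Golub and Lu \cite{lgl} obtain second moment bounds for a computed VB distribution, assuming that its objective value is within $O(s_0\log p)$ of the optimum. Their bounds on the VB tails are polynomial. Particular algorithms for the linear model are analysed in \cite{hwl,ormerod} (selection consistency) and \cite{pati} (local stability). We know of no earlier rate for all stationary points of spike and slab VB in model \eqref{model}.

For penalized $M$-estimators, guarantees for all stationary points are due to Loh and Wainwright \cite{lw}. They require an $\ell_1$ side constraint and a penalty whose non-convexity is dominated by the curvature of the loss, and we assume neither. We borrow the cone argument and the method of counting active coordinates from the analysis of the LASSO \cite{bc,brt}, the truncation of the design from \cite{negahban}, and self-concordance from \cite{bach}. A version of the LASSO basic inequality for distributions appears in \cite{hzz}, where it comes from comparing objective values. Ours comes from the stationarity equations.

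\textbf{Organization}. Section \ref{sec:setup} introduces the prior, the objectives and the design conditions. Section \ref{sec:results} states the main results, Section \ref{sec:algorithm} treats coordinate ascent and Section \ref{sec:discussion} concludes. The contraction theorems are deduced from three lemmas in Section \ref{sec:proofs}. We verify the design conditions in Section \ref{sec:design}, prove the lemmas in Section \ref{sec:technical}, and prove the two theorems specific to the surrogate in Section \ref{sec:surrogate}.

\section{Problem setup}\label{sec:setup}

\textbf{Notation}. The $n\times p$ matrix $X$ has rows $x_i^T$ and columns $X_{\cdot j}$. We put $\|X\|=\max_j\|X_{\cdot j}\|_2$ and $\|X\|_\infty=\max_{i,j}|x_{ij}|$. The support of $\theta$ is $S_\theta$, and $S_0=S_{\theta_0}$. The prediction loss is given by $\|p_\theta-p_0\|_n^2=n^{-1}\sum_i(\Psi(x_i^T\theta)-\Psi(x_i^T\theta_0))^2$. Expectation over $\theta\sim Q$, with the data fixed, is written $E^Q$. With $\varphi(t)=\log(2\cosh(t/2))$, so that $\varphi'=\Psi-1/2$, the negative log-likelihood is
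\[
L(\theta)=\sum_{i=1}^n\big[\varphi(x_i^T\theta)-(Y_i-\tfrac12)x_i^T\theta\big].
\]

\begin{assump}
The labels follow \eqref{model} with parameter $\theta_0$, where $s_0=|S_0|\ge1$ and $n\le p$.
\end{assump}

\subsection{The prior and the variational objectives}

The prior $\Pi$ is that of \cite{rsc}. It gives a support of size $s$ the probability $w(s)=\pi_p(s)/\binom ps$, and makes the coordinates in the support independent with density $\frac\lambda2e^{-\lambda|t|}$. For constants $A_1,\dots,A_4>0$ and $\alpha\ge2$, we require
\begin{gather}
A_1p^{-A_3}\pi_p(s-1)\le\pi_p(s)\le A_2p^{-A_4}\pi_p(s-1),\qquad 1\le s\le p,\label{prior}\\
2\|X\|\sqrt{\log p}\le\lambda\le\alpha\|X\|\sqrt{\log p}.\label{lambda}
\end{gather}
The variational family $\Q$ consists of the products $Q=\bigotimes_j[\gamma_jN(\mu_j,\sigma_j^2)+(1-\gamma_j)\delta_0]$. If $T_j\sim N(\mu_j,\sigma_j^2)$ and $c_*=\sqrt{\pi e/2}$, then
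\begin{equation}\label{KLprior}
\KL(Q\|\Pi)=\sum_SQ(S_\theta=S)\log\frac{Q(S_\theta=S)}{w(|S|)}+\sum_{j=1}^p\gamma_j\big[\lambda E|T_j|-\log(c_*\lambda\sigma_j)\big].
\end{equation}

Let $\omega(t)=\varphi'(t)/t$, with $\omega(0)=1/4$. The Jaakkola-Jordan bound \cite{jj} states that, for every $\eta\in[0,\infty)^n$,
\[
L(\theta)\le L_\eta(\theta):=\sum_{i=1}^n\Big[\varphi(\eta_i)+\frac{\omega(\eta_i)}2\big((x_i^T\theta)^2-\eta_i^2\big)-(Y_i-\tfrac12)x_i^T\theta\Big].
\]
Moreover, $E^QL_\eta$ is smallest at $\eta_i(Q)=(E^Q(x_i^T\theta)^2)^{1/2}$. The two objectives are
\[
F_{\KL}(Q)=E^QL+\KL(Q\|\Pi),\qquad F_{\JJ}(Q)=E^QL_{\eta(Q)}+\KL(Q\|\Pi).
\]
The first equals $\KL(Q\|\Pi(\cdot|Y))$ up to an additive constant, so its minimizer is $Q^*$. To treat both at once, we write $L^Q$ for $L$ in the first case and for $L_{\eta(Q)}$ in the second.

Given $Q\in\Q$, let $N_j=|S_\theta\setminus\{j\}|$ and define
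\begin{gather*}
h_j(t)=E^QL^Q(\theta_1,\dots,\theta_{j-1},t,\theta_{j+1},\dots,\theta_p),\qquad \rho_j=E^Q\log\frac{w(N_j)}{w(N_j+1)},\\
B_j(\mu,\sigma)=h_j(0)-E\big[h_j(T)+\lambda|T|\big]+\log(c_*\lambda\sigma),\qquad T\sim N(\mu,\sigma^2).
\end{gather*}
Hold the function $L^Q$ and all other factors fixed. By \eqref{KLprior}, the objective depends on the parameters $(\gamma,\mu,\sigma)$ of the $j$th factor through
\begin{equation}\label{coord}
\gamma[\rho_j-B_j(\mu,\sigma)]+\gamma\log\gamma+(1-\gamma)\log(1-\gamma).
\end{equation}
The function $B_j$ is strictly concave and attains its maximum, which we denote by $B_j^*$.

\begin{definition}
A distribution $Q\in\Q$ is \emph{stationary} if $B_j(\mu_j,\sigma_j)=B_j^*$ and $\logit\gamma_j=B_j^*-\rho_j$ for all $j$. It is \emph{nearly stationary} if
\begin{equation}\label{near}
B_j(\mu_j,\sigma_j)\ge B_j^*-1,\qquad|\logit\gamma_j-B_j^*+\rho_j|\le1,\qquad j=1,\dots,p.
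\end{equation}
\end{definition}

By \eqref{coord}, the stationary distributions are the fixed points of coordinate ascent. They include all critical points with $\gamma\in(0,1)^p$. They also include all local minimizers, since \eqref{coord} has infinite slope at $\gamma=0$ and $\gamma=1$. In particular, $Q^*$ is stationary.

\subsection{Conditions on the design matrix}

Let $W_{ii}=\varphi''(x_i^T\theta_0)$ and $c_0=4+\sqrt{1+A_3/2}$. By \emph{the cone} we mean $\{v:\|v_{S_0^c}\|_1\le c_0\|v_{S_0}\|_1\}$. Let $\mV$ consist of the unit vectors in the cone together with the $p$ coordinate vectors. Define
\[
\downk_R=\inf_{v\in\mV}\frac1{\|X\|^2}\sum_{i=1}^nW_{ii}(x_i^Tv)^2\,1\{R|x_i^Tv|\le\|X\|\},\qquad
\upk(s)=\sup_{0<|S_v|\le s}\frac{\|Xv\|_2^2}{\|X\|^2\|v\|_2^2}.
\]
The first quantity is a compatibility constant which, in each direction $v$, ignores the rows where $|x_i^Tv|$ is very large. For a fixed $\kappa>0$ and a large integer $C_0$, our conditions are
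\begin{gather}
\downk_R\ge\kappa\quad\text{for some }R\ge C_0\sqrt{s_0\log p},\label{D1}\\
\upk(C_0s_0)\le1/\kappa.\label{D2}
\end{gather}
The sample size condition of \cite{rsc} forces every indicator in $\downk_R$ to equal one (Lemma \ref{lem:fixed}). Condition \eqref{D1} only asks that enough of them do.

\section{Main results}\label{sec:results}

Our bounds are deterministic on the event
\[
\mA=\{\|\nabla L(\theta_0)\|_\infty\le\|X\|\sqrt{\log p}\},
\]
which has probability at least $1-2/p$ by Hoeffding's inequality and a union bound.

\begin{theorem}\label{thm:main}
Let the prior satisfy \eqref{prior} and \eqref{lambda}, and fix $\kappa>0$. There are constants $C_0,M,p_0$, depending only on $A_1,\dots,A_4,\alpha,\kappa$, with the following property. Suppose that $p\ge p_0$ and that the design satisfies \eqref{D1} and \eqref{D2}. Then, on $\mA$, every $Q$ that is nearly stationary for $F_{\KL}$ or for $F_{\JJ}$ satisfies
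\begin{align*}
Q\Big(\|\theta-\theta_0\|_2>M\frac{\sqrt{Ks_0\log p}}{\|X\|}\Big)&\le e^{-Ks_0\log p},\\
Q\Big(\|p_\theta-p_0\|_n>MK\sqrt{\frac{s_0\log p}n}\Big)&\le e^{-Ks_0\log p},\\
Q\big(|S_\theta|>MKs_0\big)&\le e^{-Ks_0\log p},
\end{align*}
for all $1\le K\le R^2/(C_0^2s_0\log p)$.
\end{theorem}

The value $K=1$ is always allowed. Thus, for any measurable choice of a nearly stationary $Q$, the expected mass outside a fixed multiple of the rate is at most $3/p$. When $s_0\le p^{1-\eps}$ for a fixed $\eps>0$, the quantity $s_0\log p$ has the minimax order $s_0\log(ep/s_0)$, see \cite{ag}.

Without any upper bound on sparse eigenvalues, we still obtain the same rates for the moments.

\begin{theorem}\label{thm:moments}
Assume the conditions of Theorem \ref{thm:main} except \eqref{D2}. Then, on $\mA$, every $Q$ that is nearly stationary for $F_{\KL}$ or for $F_{\JJ}$ satisfies
\[
E^Q\|\theta-\theta_0\|_2^2\le M\frac{s_0\log p}{\|X\|^2},\qquad E^Q\|p_\theta-p_0\|_n^2\le M\frac{s_0\log p}n,\qquad E^Q|S_\theta|\le Ms_0.
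\]
\end{theorem}

By Jensen's inequality, the first two bounds also hold for the VB mean $E^Q\theta$ and the predictive mean $E^Qp_\theta$.

\begin{remark}
The compatibility constant in \cite{rsc} uses the cone constant $7$. We have $c_0\le7$ when $A_3\le16$. For the global minimizer $Q^*$, both theorems hold with $c_0=4$ for every $A_3$, as shown at the end of the proof of Lemma \ref{lem:first}. Hence, for compatibility constants bounded away from zero, Theorem \ref{thm:moments} and Lemma \ref{lem:fixed} recover the rates in Theorems 1--3 of \cite{rsc} by Markov's inequality. They also remove the factor involving $\upk$ from the prediction rates. If $\upk(M_ns_0)$ is bounded too, as \cite{rsc} needs for an optimal prediction rate, then Theorem \ref{thm:main} applies.
\end{remark}

For random designs, the theorems hold with a sample size that is linear in the sparsity.

\begin{corollary}\label{cor:random}
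Let the prior satisfy \eqref{prior} and \eqref{lambda}, and let the rows $x_i$ be i.i.d. Suppose that for some $A\ge1$ and all unit vectors $v$,
\begin{equation}\label{subg}
Ee^{(x_1^Tv)^2/A^2}\le2,\qquad E(x_1^Tv)^2\ge1/A,\qquad\|\theta_0\|_2\le A.
\end{equation}
There are $c,C,M,p_0>0$, depending only on $A_1,\dots,A_4,\alpha,A$, such that the following holds if $p\ge p_0$ and $n\ge Cs_0\log p$. With probability at least $1-2/p-2e^{-cn}$, we have $\|X\|\asymp\sqrt n$ and the conclusions of Theorems \ref{thm:main} and \ref{thm:moments} hold with $R=c\sqrt n$.
\end{corollary}

The absence of bad stationary points is not a general feature of spike and slab VB. It depends on the lower bound in \eqref{lambda}, whose order cannot be reduced.

\begin{theorem}\label{thm:lower}
Let $p=n=128m$ for an integer $m$, and let $\pi_p$ be binomial with inclusion odds $p^{-5}$, so that \eqref{prior} holds. Let $\theta_0=(8,0,\dots,0)^T$. There is an absolute constant $\kappa>0$ such that, for every $C_0$ and all large $m$, some design with $\|X\|_\infty=1$ and $\|X\|=\sqrt m$ satisfies \eqref{D1} and \eqref{D2} and has the following property. On $\mA$, for every
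\[
\|X\|/p\le\lambda\le\tfrac18\|X\|\sqrt{\log p},
\]
the objective $F_{\JJ}$ has a stationary point $Q$ with $Q(\|\theta-\theta_0\|_2\ge8)\ge1-p^{-2}$.
\end{theorem}

For large $m$, this range contains every fixed value of $\lambda$, including the common default $\lambda=1$.

\section{Variational algorithm}\label{sec:algorithm}

Condition \eqref{near} does not involve $\theta_0$, so it can serve as a stopping rule. We consider sequential coordinate ascent for $F_{\JJ}$, based on the updates in \cite{cs,rsc}.

\medskip\noindent\textbf{Algorithm 1.} Start from any $Q=Q^{(0)}\in\Q$ and $\eta=\eta(Q)$. Repeat the following sweep.
\begin{enumerate}
\item For $j=1,\dots,p$, compute $B_j$ and $\rho_j$ from $L_\eta$ and the current factors. Set $(\mu_j,\sigma_j)$ to the maximizer of $B_j$, and set $\gamma_j=\Psi(B_j^*-\rho_j)$.
\item Set $\eta=\eta(Q)$. Stop if $Q$ satisfies \eqref{near}.
\end{enumerate}

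\begin{theorem}\label{thm:alg}
Under the conditions of Theorem \ref{thm:moments}, for all data and every $Q^{(0)}\in\Q$, Algorithm 1 stops after at most $C(p+F_{\JJ}(Q^{(0)}))^{10}$ sweeps, where $C$ depends only on $A_1,\dots,A_4,\alpha,\kappa$. On $\mA$, its output satisfies the bounds of Theorem \ref{thm:moments}, and also those of Theorem \ref{thm:main} if \eqref{D2} holds.
\end{theorem}

For the empty initialization $Q^{(0)}=\delta_0$ we have $F_{\JJ}(Q^{(0)})=n\log2-\log\pi_p(0)=O(p)$, so the bound is polynomial in $p$. We have not optimized the exponent.

Algorithm 1 of \cite{rsc} updates the coordinates in parallel. Its equations are those for the binomial prior with inclusion odds $a_0/b_0$, except that the constant $\log\sqrt{\pi/2}<1$ is absent from $\logit\gamma_j$. All of its fixed points are therefore nearly stationary. Our theorems cover them when $b_0/a_0=p^t$ with $t>1$ and $\lambda$ satisfies \eqref{lambda}. We do not claim that the parallel iteration converges.

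\section{Discussion}\label{sec:discussion}

With the slab calibrated as in \eqref{lambda}, neither local optimization nor the Jaakkola-Jordan bound affects the contraction rate of sparse VB. Different initializations and update orders may give different answers, but all of these answers attain the rate and have exponentially small tails.

The results have some limits. The sample size $s_0\log p$ relies on the truncated condition \eqref{D1}, and we do not claim it for every design with bounded entries and bounded compatibility constants. Unlike \cite{rsc}, we do not track the dependence of the constants on $\kappa$. Finally, the theorems concern estimation, prediction and model size, and give no coverage guarantee for credible sets.

\section{Proofs}\label{sec:proofs}

Replacing $(X,\theta,\lambda)$ by $(X/\|X\|,\|X\|\theta,\lambda/\|X\|)$ preserves the objectives, condition \eqref{near} and the design conditions. We therefore take $\|X\|=1$, except in Section \ref{sec:design}. With $\ell=\log p$ and $\xi=\nabla L(\theta_0)$, we then have $2\sqrt\ell\le\lambda\le\alpha\sqrt\ell$, and $\|\xi\|_\infty\le\sqrt\ell\le\lambda/2$ on $\mA$.

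Positive constants $c,C,C_1$ may change from line to line. They depend only on $A_1,\dots,A_4,\alpha,\kappa$, and never on $C_0$. The constants $C_0$ and $p_0$ are chosen last, large enough for the finitely many requirements below.

In this section and in Section \ref{sec:technical}, we assume the conditions of Theorem \ref{thm:moments}, work on $\mA$ and fix a nearly stationary $Q$ for either objective. Write $E=E^Q$ and
\begin{gather*}
\Delta=\theta-\theta_0,\qquad d_j=E|\Delta_j|,\qquad\beta_j=\sqrt\ell+d_j,\qquad\Gamma=\sum_j\gamma_j,\qquad\psi(x)=\min(x^2,R|x|),\\
D(\theta)=L(\theta)-L(\theta_0)-\xi^T\Delta,\qquad\mD=EL^Q-L(\theta_0)-\xi^TE\Delta.
\end{gather*}
Since $L^Q\ge L$, we have $\mD\ge ED(\theta)\ge0$.

The argument does not use the exact posterior. We first sum the stationarity conditions over the coordinates to bound first moments.

\begin{lemma}\label{lem:first}
We have $\mD\le Cs_0\ell$, $\sum_jd_j\le Cs_0\sqrt\ell$, $\sum_jd_j^2\le Cs_0\ell$ and $\Gamma\le Cs_0$.
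\end{lemma}

These bounds imply that each $h_j$ is strongly convex near $\theta_{0,j}$. Using stationarity a second time then controls each factor.

\begin{lemma}\label{lem:factor}
For every $j$,
\[
\sigma_j\le C,\qquad E|T_j-\theta_{0,j}|\le C\beta_j,\qquad1-\gamma_j\le\exp\{C\beta_j^2-c\psi(\theta_{0,j})\}.
\]
\end{lemma}

The last step shows that all but $O(s_0)$ coordinates are almost never selected.

\begin{lemma}\label{lem:few}
If \eqref{D2} holds, there is a set $J\supseteq S_0$ with $|J|\le Cs_0$ such that $d_j\le\sqrt\ell$ for all $j\notin J$ and $\sum_{j\notin J}\gamma_j\le Cs_0p^{-A_4/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The variables $U_j=\min(\Delta_j^2,R^2)+\ell\,1\{\theta_j\ne0\}$ are independent under $Q$. Let $\eps>0$ be a small constant with $8\eps\sigma_j^2\le1$ for all $j$, which is possible by Lemma \ref{lem:factor}. For $Z\sim N(0,1)$ we have $Ee^{Z^2/4}=\sqrt2$, so
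\[
E[e^{\eps U_j}\mid\theta_j\ne0]\le e^{\eps\ell+2\eps(\mu_j-\theta_{0,j})^2}Ee^{2\eps\sigma_j^2Z^2}\le2e^{C\eps\beta_j^2}.
\]
The spike contributes at most $(1-\gamma_j)e^{\eps\psi(\theta_{0,j})}\le e^{C\beta_j^2}$ to $Ee^{\eps U_j}$ if $\eps$ is small. Hence $Ee^{\eps U_j}\le e^{C\beta_j^2}$ for all $j$. Lemmas \ref{lem:first} and \ref{lem:few} give $\sum_{j\in J}\beta_j^2\le Cs_0\ell$.

For $j\notin J$ we have $\theta_{0,j}=0$ and $\beta_j^2\le4\ell$. After decreasing $\eps$, this gives $Ee^{\eps U_j}\le1+2\gamma_jp^{A_4/2}$. Multiplying over all coordinates and using Lemma \ref{lem:few},
\[
E\exp\big\{\eps\big[\min(\|\Delta\|_2^2,R^2)+\ell|S_\theta|\big]\big\}\le\prod_jEe^{\eps U_j}\le e^{Cs_0\ell}.
\]
By Markov's inequality, outside a set of $Q$-probability at most $e^{-Ks_0\ell}$,
\[
\min(\|\Delta\|_2^2,R^2)+\ell|S_\theta|\le C_1Ks_0\ell.
\]
Take $C_0\ge C_1+1$. Since $R^2\ge C_0^2Ks_0\ell$, it follows that $\|\Delta\|_2^2\le C_1Ks_0\ell$ and $|S_\theta|\le C_1Ks_0$. The support of $\Delta$ then splits into at most $2K$ blocks of size at most $C_0s_0$. By \eqref{D2}, Cauchy-Schwarz and $\Psi'\le1/4$,
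\[
16n\|p_\theta-p_0\|_n^2\le\|X\Delta\|_2^2\le2K\|\Delta\|_2^2/\kappa\le CK^2s_0\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
The bound on $E|S_\theta|=\Gamma$ is part of Lemma \ref{lem:first}. Since $D(\theta)=\KL(P_{\theta_0}\|P_\theta)$, Pinsker's inequality for each label gives $2nE\|p_\theta-p_0\|_n^2\le\mD\le Cs_0\ell$.

Every Gaussian variable $G$ satisfies $|EG|\le E|G|$ and $\mathrm{Var}(G)\le\frac\pi2(E|G|)^2$, so
\begin{equation}\label{gauss}
EG^2\le4(E|G|)^2.
\end{equation}
Since $\gamma_jE|T_j-\theta_{0,j}|\le d_j$, Lemma \ref{lem:factor} yields $\gamma_jE(T_j-\theta_{0,j})^2\le Cd_j\beta_j$.

It remains to bound $(1-\gamma_j)\theta_{0,j}^2$ for $j\in S_0$. Let $C_1\ge1$ be large. If $|\theta_{0,j}|\le C_1\beta_j$, this term is at most $C_1d_j\beta_j$. Otherwise $\psi(\theta_{0,j})\ge\beta_j|\theta_{0,j}|$, because $\beta_j\le C\sqrt{s_0\ell}\le R$. Lemma \ref{lem:factor} then gives $1-\gamma_j\le e^{-c|\theta_{0,j}|}$, so the term is at most $C$. Altogether $E\|\Delta\|_2^2\le C\sum_jd_j\beta_j+Cs_0\le Cs_0\ell$ by Lemma \ref{lem:first}.
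\end{proof}

\section{Further discussion of the design conditions}\label{sec:design}

In \cite{rsc}, $\downk$ and $\downk(s)$ denote the infima of $\sum_iW_{ii}(x_i^Tv)^2/\|X\|^2$ over unit vectors with $\|v_{S_0^c}\|_1\le7\|v_{S_0}\|_1$ and with $|S_v|\le s$, respectively. The design condition of their Theorem 1 includes
\begin{equation}\label{old}
\|X\|\ge\frac{50\alpha(M_n+2)\|X\|_\infty}{\downk((M_n+1)s_0)}\,s_0\sqrt{\log p}.
\end{equation}

\begin{lemma}\label{lem:fixed}
If $c_0\le7$ and \eqref{old} holds, then $\downk_R\ge\min(\downk,\downk(1))$ for $R=50(M_n+2)\sqrt{s_0\log p}$.
\end{lemma}

\begin{proof}
For $v\in\mV$ we have $\|v\|_1\le8\sqrt{s_0}$. Since $\alpha\ge2$ and $\downk(\cdot)\le1/4$, condition \eqref{old} gives
\[
R|x_i^Tv|\le400(M_n+2)\|X\|_\infty s_0\sqrt{\log p}\le\|X\|.
\]
So all indicators in $\downk_R$ equal one.
\end{proof}

For random designs we use a truncation argument of the kind behind restricted strong convexity in \cite{negahban}. The empirical process inequalities used below can be found in \cite{blm}.

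\begin{proof}[Proof of Corollary \ref{cor:random}]
For $b>0$, let $f(y)=\min\{|y|,(2b-|y|)_+\}^2$. This function is $2b$-Lipschitz and bounded by $b^2$, and
\[
y^21\{|y|\le b\}\le f(y)\le y^21\{|y|\le2b\}.
\]
Put $f_v(x)=f(x^Tv)1\{|x^T\theta_0|\le b\}$. By \eqref{subg} and Cauchy-Schwarz, we can choose $b=b(A)$ such that $Ef_v(x_1)\ge1/(2A)$ for all unit vectors $v$.

On $\mV$ we have $\|v\|_1\le(1+c_0)\sqrt{s_0}$. With independent random signs $\zeta_i$, symmetrization, the contraction principle and the subgaussian maximal inequality give
\[
E\sup_{v\in\mV}\Big|\frac1n\sum_if_v(x_i)-Ef_v(x_1)\Big|\le C\sqrt{s_0}\,E\Big\|\frac1n\sum_i\zeta_ix_i\Big\|_\infty\le C\sqrt{\frac{s_0\log p}n}.
\]
Let $n/(s_0\log p)$ be large. By the bounded differences inequality, with probability at least $1-e^{-cn}$ we have $\sum_if_v(x_i)\ge n/(4A)$ for all $v\in\mV$. On this event $\|X\|^2\ge n/(4A)$ and
\[
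\sum_iW_{ii}(x_i^Tv)^21\{|x_i^Tv|\le2b\}\ge\frac{\varphi''(b)n}{4A},\qquad v\in\mV.
\]

For a fixed unit vector $v$, \eqref{subg} and Markov's inequality give $P(\|Xv\|_2^2>2A^2n)\le e^{-n}$. Take a $1/2$-net of the unit sphere on each support of size $C_0s_0$, with at most $(5p)^{C_0s_0}$ points in total. With probability at least $1-e^{-n/2}$, all $C_0s_0$-sparse unit vectors then satisfy $\|Xv\|_2^2\le8A^2n$. In particular $\|X\|^2\le8A^2n$.

Thus \eqref{D1} and \eqref{D2} hold with $\kappa=\varphi''(b)/(32A^3)$ and $R=\sqrt{n/A}/(4b)$. Here $\kappa$ is fixed first, then $C_0$, and then the lower bound on $n/(s_0\log p)$. Apply Theorems \ref{thm:main} and \ref{thm:moments} conditionally on $X$.
\end{proof}

\section{Technical results and proofs}\label{sec:technical}

For both objectives, $0\le h_j''\le1/4$. By independence, $h_j'(\theta_j)=E[\partial_jL^Q(\theta)\mid\theta_j]$. We put $H_j(t)=h_j(t)+\lambda|t|$, $b_j=h_j'(0)$ and $u_j=(|b_j|-\lambda)_+$, and we let
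\[
I=\{j:B_j^*\le A_4\ell/4\}.
\]
Treating $|x|\le R$ and $|x|>R$ separately shows that
\begin{equation}\label{young}
\beta|x|\le a\psi(x)+\beta^2/a\qquad\text{whenever }a>0\text{ and }0\le\beta\le aR.
\end{equation}

\subsection{Consequences of near stationarity}

\begin{lemma}\label{lem:slab}
For every $j$ and every $t\in\R$:
\begin{itemize}
\item[(i)] $E[(T_j-t)h_j'(T_j)]\le\lambda(|t|-E|T_j|)+2E|T_j-t|+4$, and $|Eh_j'(T_j)|\le\lambda+1$;
\item[(ii)] $B_j^*\ge H_j(0)-H_j(t)-1$, and $B_j^*\ge2u_j^2-1$;
\item[(iii)] if $j\notin I$, then $E|T_j|\ge c\sqrt\ell$ and $|b_j|>\lambda-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Drop the index $j$ and set $m=E|T|$. By \eqref{near}, replacing $T$ by another Gaussian variable raises $B$ by at most one.

(i) Let $V^2=E(T-t)^2$ and $\eps=2/(4+V)\le1/2$. Replace $T$ by $(1-\eps)T+\eps t$. Using $h''\le1/4$, the convexity of $|\cdot|$ and $\log(1-\eps)\ge-2\eps$, we get
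\[
1\ge\eps E[(T-t)h'(T)]-\eps^2V^2/8+\eps\lambda(m-|t|)-2\eps.
\]
The first claim follows because $1/\eps+\eps V^2/8+2\le4+V$, and $V\le2E|T-t|$ by \eqref{gauss}. Replacing $T$ by $T\pm2$ gives $2|Eh'(T)|-1/2-2\lambda\le1$, which proves the second claim.

(ii) Since $\lambda\ge1$,
\[
B(t,1/\lambda)\ge H(0)-H(t)-\frac1{8\lambda^2}-\sqrt{2/\pi}+\log c_*\ge H(0)-H(t)-1.
\]
For $t=-4u\sign(b)$ we have $H(0)-H(t)\ge-bt-t^2/8-\lambda|t|=2u^2$.

(iii) We have $h(2T)-2h(T)+h(0)\le T^2/4$. By \eqref{gauss}, $ET^2\le4m^2$ and $\sigma\le2m$. Hence
\[
B^*\ge B(2\mu,2\sigma)\ge2B(\mu,\sigma)-m^2-\log(c_*\lambda\sigma)\ge2B^*-2-m^2-\log(2c_*\lambda m).
\]
So $B^*\le2+2m^2+\log(2c_*\lambda)$. As $B^*>A_4\ell/4$ and $\lambda\le\alpha\sqrt\ell$, this gives $m\ge c\sqrt\ell$ for large $p$.

By convexity, $h(0)-Eh(T)\le|b|m$. If $|b|\le\lambda-1$, then $B^*-1\le-m+\log(2c_*\lambda m)\le\log(2c_*\lambda)$. For large $p$ this contradicts $j\notin I$.
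\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\tau=\sqrt{(1+A_3/2)\ell}$. Then:
\begin{itemize}
\item[(i)] $1-\gamma_j\le Cp^{1+A_3}e^{-B_j^*}$ and $(1-\gamma_j)u_j\le(1-\gamma_j)\tau+C\sqrt\ell/p$ for every $j$;
\item[(ii)] $\sum_{j\in I}\gamma_j\le p^{-A_4/2}(\Gamma+1)$ and $\Gamma\le Cs_0+C\ell^{-1/2}E\|\Delta_{S_0^c}\|_1$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{prior}, for $0\le s<p$,
\begin{equation}\label{ratio}
A_1p^{-1-A_3}\le\frac{w(s+1)}{w(s)}\le A_2p^{-A_4}\frac{s+1}{p-s}.
\end{equation}

(i) Condition \eqref{near} gives $1-\gamma_j\le e^{1+\rho_j-B_j^*}$, and the first claim follows from \eqref{ratio}. The second is trivial if $u_j\le\tau$. If $u_j>\tau$, then Lemma \ref{lem:slab}(ii) and the monotonicity of $ue^{-2u^2}$ on $[1/2,\infty)$ give $(1-\gamma_j)u_j\le Cp^{1+A_3}\tau e^{-2\tau^2}=C\tau/p$.

(ii) The variable $p-1-N_j$ is a sum of independent Bernoulli variables, with mean $\nu\ge p-1-\Gamma$. Therefore
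\[
E\frac1{p-N_j}=\int_0^1Et^{\,p-1-N_j}dt\le\int_0^1e^{-\nu(1-t)}dt\le\frac2{1+\nu}\le\frac2{p-\Gamma}.
\]
Apply Jensen's inequality to $\log(N_j+1)$ and to $\log(1/(p-N_j))$. With \eqref{ratio}, this gives $e^{-\rho_j}\le2A_2p^{-A_4}(\Gamma+1)/(p-\Gamma)$. For $j\in I$, condition \eqref{near} now implies
\[
\gamma_j\le2eA_2p^{-3A_4/4}(\Gamma+1)\frac{1-\gamma_j}{p-\Gamma}.
\]
Since $\sum_j(1-\gamma_j)=p-\Gamma$, summing proves the first claim for large $p$. For $j\notin I\cup S_0$, Lemma \ref{lem:slab}(iii) gives $d_j=\gamma_jE|T_j|\ge c\gamma_j\sqrt\ell$. Hence $\Gamma\le s_0+(\Gamma+1)/2+C\ell^{-1/2}\sum_{j\notin S_0}d_j$, which proves the second claim.
\end{proof}

\subsection{Curvature of the two objectives}

Let $\chi(y)=\min(y^2,|y|)$. Since $|\varphi'''|\le\varphi''$, we have $\varphi''(t+y)\ge e^{-|y|}\varphi''(t)$. Integrating twice, as in \cite{bach},
\begin{equation}\label{self}
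\varphi(t+y)-\varphi(t)-\varphi'(t)y\ge\varphi''(t)(e^{-|y|}-1+|y|)\ge\varphi''(t)\chi(y)/e.
\end{equation}
In particular, $eD(\theta)\ge\sum_iW_{ii}\chi(x_i^T\Delta)$ for every $\theta$.

\begin{lemma}\label{lem:cone}
If $\Delta$ lies in the cone, then $\sum_iW_{ii}\chi(x_i^T\Delta)\ge\kappa\psi(\|\Delta\|_2)$. Moreover, for every $\theta\in\R^p$,
\[
\|\Delta\|_2\le\sqrt{s_0\ell}+\frac{\|\Delta\|_1}{\sqrt{\kappa s_0}}+\frac{4eD(\theta)}{\kappa\sqrt{s_0\ell}}.
\]
\end{lemma}

\begin{proof}
If $R|y|\le1$, then $\chi(ry)\ge y^2\psi(r)$ for all $r\ge0$. The first claim thus follows from \eqref{D1}.

For the second, let $r=\sqrt{s_0\ell}\le R$. We may assume that $\|\Delta\|_2\ge r$ and $\|\Delta\|_1^2\le\kappa s_0\|\Delta\|_2^2$. Put $\Delta'=r\Delta/\|\Delta\|_2$. Averaging over signs shows that some vector $\zeta$, with entries $\pm1$ on $S_0$ and zero elsewhere, has $\|X\zeta\|_2^2\le s_0$. Replacing $\zeta$ by $-\zeta$ if needed, we also have $\zeta^T\Delta'\ge0$.

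Let $z=\zeta\|\Delta'\|_1/s_0$. Then $\|Xz\|_2^2\le\kappa r^2$ and $\|\Delta'+z\|_2\ge r$. Also $\|(\Delta'+z)_{S_0}\|_1\ge\zeta^T(\Delta'+z)\ge\|\Delta'\|_1$, so $\Delta'+z$ lies in the cone. Since $\sqrt\chi$ is subadditive, $\chi(y+y')\le2\chi(y)+2\chi(y')$. The first claim, the bound $W_{ii}\le1/4$ and the convexity of $D$ give
\[
\kappa r^2\le2eD(\theta_0+\Delta')+\tfrac12\|Xz\|_2^2\le\frac{2er}{\|\Delta\|_2}D(\theta)+\frac{\kappa r^2}2.
\]
Hence $\|\Delta\|_2\le4eD(\theta)/(\kappa r)$.
\end{proof}

The next lemma is the only place where the two objectives need separate arguments.

\begin{lemma}\label{lem:two}
For either objective:
\begin{itemize}
\item[(i)] $EL^Q-L(\theta_0)\le\sum_jE[\Delta_jh_j'(\theta_j)]$;
\item[(ii)] there is $g\in\R^n$ with $\|g\|_2^2\le\mD/2$ such that $Eh_j'(\theta_j)-\xi_j=X_{\cdot j}^Tg$ for all $j$;
\item[(iii)] if $|t-\theta_{0,j}|\le R$, then $h_j''(t)\ge e^{-3}\big[\kappa\,Q(|\Delta_j|\le R)-e\mD/R^2\big]$.
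\end{itemize}
\end{lemma}

\begin{proof}
The right side of (i) equals $E[\Delta^T\nabla L^Q(\theta)]$. A convex function $f$ whose Hessian has eigenvalues at most $1/4$ satisfies (\cite{nesterov}, Theorem 2.1.5)
\begin{equation}\label{coco}
f(y)-f(x)-\nabla f(x)^T(y-x)\ge2\|\nabla f(y)-\nabla f(x)\|_2^2.
\end{equation}
Put $t_i=x_i^T\theta_0$ and $G_j=\{i:R|x_{ij}|\le1\}$. By \eqref{D1}, $\sum_{i\in G_j}W_{ii}x_{ij}^2\ge\kappa$.

\textbf{The KL objective.} Part (i) follows from the convexity of $L$. For (ii), take $g_i=E\varphi'(x_i^T\theta)-\varphi'(t_i)$, and use \eqref{coco} with $f=\varphi$ and Jensen's inequality.

For (iii), fix $\theta$ with $|\Delta_j|\le R$, and let $\theta'$ be $\theta$ with its $j$th coordinate replaced by $t$. If $i\in G_j$ and $|x_i^T\Delta|\le1$, then $|x_i^T\theta'-t_i|\le3$, so $\varphi''(x_i^T\theta')\ge e^{-3}W_{ii}$. By \eqref{self}, the remaining rows in $G_j$ contribute at most $eD(\theta)/R^2$ to $\sum_{i\in G_j}W_{ii}x_{ij}^2$. Hence $\partial_j^2L(\theta')\ge e^{-3}[\kappa-eD(\theta)/R^2]$. Integrate this over $\{|\Delta_j|\le R\}$, and use $\partial_j^2L\ge0$ elsewhere.

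\textbf{The surrogate objective.} Let $m_i$ and $v_i$ be the mean and standard deviation of $x_i^T\theta$ under $Q$, so that $\eta_i^2=m_i^2+v_i^2$. The function $f(m,v)=\varphi(\sqrt{m^2+v^2})$ has gradient $\omega(\eta)(m,v)$, where $\eta=\sqrt{m^2+v^2}$. Its Hessian has eigenvalues $\varphi''(\eta)$ and $\omega(\eta)$, both in $(0,1/4]$. By convexity,
\[
f(m_i,v_i)-f(t_i,0)\le\omega(\eta_i)(\eta_i^2-m_it_i)=E[\omega(\eta_i)(x_i^T\theta)(x_i^T\Delta)].
\]
Since $EL^Q=\sum_i[f(m_i,v_i)-(Y_i-\frac12)m_i]$, summing proves (i). Next, $\mD=\sum_i\mD_i$ with
\[
\mD_i=f(m_i,v_i)-f(t_i,0)-\varphi'(t_i)(m_i-t_i).
\]
So (ii) follows from \eqref{coco} with $g_i=\omega(\eta_i)m_i-\varphi'(t_i)$.

Since $\varphi'(t_i)m_i\le\varphi'(|t_i|)\eta_i$, inequality \eqref{self} at the point $|t_i|$ gives $e\mD_i\ge W_{ii}\chi(\eta_i-|t_i|)$. The rows in $G_j$ with $|\eta_i-|t_i||>1$ therefore contribute at most $e\mD/R^2$ to $\sum_{i\in G_j}W_{ii}x_{ij}^2$. For the other rows, $\omega(\eta_i)\ge\varphi''(\eta_i)\ge W_{ii}/e$. Hence $h_j''=\sum_i\omega(\eta_i)x_{ij}^2\ge e^{-1}(\kappa-e\mD/R^2)_+$, which implies (iii).
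\end{proof}

\subsection{Moment bounds and localization}

\begin{proof}[Proof of Lemma \ref{lem:first}]
By Lemma \ref{lem:slab}(i) and $|b_j|\le\lambda+u_j$,
\begin{align*}
E[\Delta_jh_j'(\theta_j)]&=\gamma_jE[(T_j-\theta_{0,j})h_j'(T_j)]-(1-\gamma_j)\theta_{0,j}b_j\\
&\le\lambda(|\theta_{0,j}|-E|\theta_j|)+2d_j+4\gamma_j+(1-\gamma_j)u_j|\theta_{0,j}|.
\end{align*}
For $j\notin S_0$, the right side equals $-(\lambda-2)d_j+4\gamma_j$. For $j\in S_0$, Lemma \ref{lem:gamma}(i) and $(1-\gamma_j)|\theta_{0,j}|\le d_j$ bound it by
\[
(\lambda+\tau+2)d_j+4\gamma_j+C\sqrt\ell\,|\theta_{0,j}|/p.
\]
The vector $\theta_0$ lies in the cone and $t^2\varphi''(t)\le1$, so \eqref{D1} gives $\kappa\|\theta_0\|_2^2\le n\le p$. Thus $\sqrt\ell\,\|\theta_0\|_1/p\le Cs_0$.

Sum over $j$, and use Lemma \ref{lem:two}(i), $\|\xi\|_\infty\le\lambda/2$ and $\tau\le(c_0-4)\lambda/2$. Bounding $4\Gamma$ by Lemma \ref{lem:gamma}(ii), we obtain for large $p$ the basic inequality
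\begin{equation}\label{basic}
\mD\le\Big(\frac{(c_0-1)\lambda}2+2\Big)E\|\Delta_{S_0}\|_1-\Big(\frac\lambda2-3\Big)E\|\Delta_{S_0^c}\|_1+Cs_0\ell.
\end{equation}
Let $\lambda'=\lambda/2-\lambda/(4c_0)$. Since $\lambda\ge2\sqrt\ell$ is large, \eqref{basic} implies
\[
\mD+\frac\lambda{8c_0}E\|\Delta\|_1\le E\big[\lambda'\big(c_0\|\Delta_{S_0}\|_1-\|\Delta_{S_0^c}\|_1\big)\big]+Cs_0\ell.
\]
The integrand on the right is negative outside the cone. On the cone, \eqref{young} and Lemma \ref{lem:cone} bound it, for large $C_0$, by
\[
c_0\lambda'\sqrt{s_0}\|\Delta\|_2\le\frac\kappa{2e}\psi(\|\Delta\|_2)+Cs_0\ell\le\frac12D(\theta)+Cs_0\ell.
\]
Since $ED(\theta)\le\mD<\infty$, we conclude that $\mD\le Cs_0\ell$ and $E\|\Delta\|_1\le Cs_0\sqrt\ell$. Lemma \ref{lem:gamma}(ii) then gives $\Gamma\le Cs_0$. By Jensen's inequality and Lemma \ref{lem:cone}, $(\sum_jd_j^2)^{1/2}\le E\|\Delta\|_2\le C\sqrt{s_0\ell}$.

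\textbf{The cone constant for $Q^*$.} The particular value of $c_0$ is needed only for \eqref{basic}. We show that $Q=Q^*$ satisfies \eqref{basic} with $c_0=4$. Compare it with the element of $\Q$ having $\gamma_j=1\{j\in S_0\}$, $\mu=\theta_0$ and $\sigma_j=1/\lambda$. For large $p$, \eqref{prior} gives $w(0)\ge1/2$, so $-\log w(s_0)\le Cs_0\ell$ by \eqref{ratio}. Using \eqref{KLprior} and $\varphi''\le1/4$,
\[
F_{\KL}(Q^*)\le L(\theta_0)+\lambda\|\theta_0\|_1+Cs_0\ell.
\]
The first sum in \eqref{KLprior} is non-negative, and $\gamma_j\log\sigma_j\le\gamma_j\sigma_j\le2d_j$ by \eqref{gauss}. Therefore
\[
EL-L(\theta_0)\le\lambda(\|\theta_0\|_1-E\|\theta\|_1)+2E\|\Delta\|_1+\Gamma\log(c_*\lambda)+Cs_0\ell.
\]
Since $\log(c_*\lambda)/\sqrt\ell\to0$, Lemma \ref{lem:gamma}(ii) now gives \eqref{basic} with $c_0=4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
Fix $j$, write $t_0=\theta_{0,j}$ and drop the index elsewhere. Lemma \ref{lem:first} gives $\beta\le CR/C_0$ and $\mD\le CR^2/C_0^2$. By Markov's inequality and Lemma \ref{lem:two}(iii), for large $C_0$,
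\[
h''\ge\kappa':=\kappa e^{-3}/2\quad\text{on }[t_0-R,t_0+R].
\]
Lemmas \ref{lem:slab}(i) and \ref{lem:gamma}(i) give $|Eh'(\theta_j)|\le\lambda+1+(1-\gamma)u\le C\sqrt\ell$. Hence $|h'(t_0)|\le C\sqrt\ell+d/4\le C\beta$. Using convexity outside the interval, and then \eqref{young}, we find for all $x\in\R$ that
\begin{equation}\label{growth}
H(t_0+x)-H(t_0)\ge\frac{\kappa'}2\psi(x)-C\beta|x|\ge\frac{\kappa'}4\psi(x)+\beta|x|-C\beta^2.
\end{equation}
Taking $x=-t_0$ and using Lemma \ref{lem:slab}(ii) gives $B^*\ge\kappa'\psi(t_0)/4-C\beta^2$. With Lemma \ref{lem:gamma}(i), this proves the bound on $1-\gamma$.

Let $V=E|T-t_0|$, so that $\sigma\le2V$. By \eqref{near} and Lemma \ref{lem:slab}(ii), $EH(T)-H(t_0)\le2+\log(c_*\lambda\sigma)$. Together with \eqref{growth}, this gives $\beta V\le C\beta^2+\log V\le C\beta^2+V$. Since $\beta\ge2$, we obtain $V\le C\beta$.

Finally, let $Z\sim N(0,1)$. For $0<y\le\sigma$ we have $E|\mu+yZ-t_0|\le V\le R/2$, so $Eh''(\mu+yZ)\ge\kappa'/2$. Halving $\sigma$ does not increase $E|T|$, and $B(\mu,\sigma/2)\le B(\mu,\sigma)+1$. By Gaussian integration by parts,
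\[
1+\log2\ge Eh(\mu+\sigma Z)-Eh(\mu+\sigma Z/2)=\int_{\sigma/2}^\sigma yEh''(\mu+yZ)\,dy\ge\frac{3\kappa'\sigma^2}{16}.
\]
Hence $\sigma\le C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:few}]
Let $J_1=S_0\cup\{j:d_j>\sqrt\ell\}$ and $J_2=I^c\setminus J_1$. By Lemma \ref{lem:first}, $|J_1|\le Cs_0$. For $j\in J_2$, Lemma \ref{lem:slab}(iii) gives
\[
|Eh_j'(\theta_j)-\xi_j|\ge|b_j|-d_j/4-\sqrt\ell\ge\sqrt\ell/2.
\]
If $S\subseteq J_2$ and $|S|\le C_0s_0$, then Lemma \ref{lem:two}(ii) and \eqref{D2} imply
\[
|S|\ell/4\le\sum_{j\in S}(X_{\cdot j}^Tg)^2\le\|g\|_2^2/\kappa\le Cs_0\ell.
\]
So every such $S$ has $|S|\le C_1s_0$. Taking $C_0>C_1$ forces $|J_2|\le C_1s_0$. Set $J=J_1\cup J_2$. Its complement lies in $I$, so the last claim follows from Lemma \ref{lem:gamma}(ii) and $\Gamma\le Cs_0$.
\end{proof}

\section{Analysis of the variational algorithm}\label{sec:surrogate}

We keep the normalization $\|X\|=1$. Given $\eta$ and a vector of means $\bar\theta$, let $\Sigma=X^T\mathrm{diag}(\omega(\eta_i))X$ and $y_j=\sum_ix_{ij}(Y_i-\frac12)$. All entries of $\Sigma$ are at most $1/4$ in absolute value. For the loss $L_\eta$,
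\begin{gather*}
B_j(\mu,\sigma)=-b_j\mu-\frac{a_j}2(\mu^2+\sigma^2)-\lambda E|T|+\log(c_*\lambda\sigma),\\
a_j=\Sigma_{jj},\qquad b_j=-y_j+\sum_{k\ne j}\Sigma_{jk}\bar\theta_k.
\end{gather*}
The $\mu$-derivative of $E|T|$ lies in $[-1,1]$ and has the sign of $\mu$, and its $\sigma$-derivative is positive. So for any $\lambda>0$, the maximizer of $B_j$ satisfies
\begin{equation}\label{quad}
|a_j\mu+b_j|\le\lambda,\qquad|\mu|\le\frac{|b_j|}{a_j},\qquad\sigma^2\le\frac1{a_j},\qquad B_j^*\le\frac{b_j^2}{2a_j}+\log\frac{c_*\lambda}{\sqrt{a_j}}.
\end{equation}

\subsection{The number of sweeps}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $N=p+F_{\JJ}(Q^{(0)})$. No step increases $E^QL_\eta+\KL(Q\|\Pi)$, and both terms are non-negative. So every distribution visited has $\KL(Q\|\Pi)\le N$. Since $\int e^{\lambda\|\theta\|_1/2}d\Pi\le2^p$, the duality formula for the KL divergence (\cite{blm}, Corollary 4.15) gives $E^Q\|\theta\|_1\le4N$.

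When $\eta=\eta(Q)$, the $i$th term of $E^QL_\eta$ is at least $(\eta_i-|E^Qx_i^T\theta|)/2\ge0$. Hence $\eta_i\le6N$ and $\omega(\eta_i)\ge c/N$. Condition \eqref{D1} implies $\|X_{\cdot j}\|_2^2\ge4\kappa$. Thus $a_j\ge c/N$ and $|b_j|\le2N$ throughout. By \eqref{quad}, all maximizers lie in the set $\{|\mu|,\sigma\le CN^2\}$.

Consider a sweep that lowers the objective by $\delta$, of which $\delta_j$ is due to the $j$th factor. Denote updated values by primes. The function $B_j$ is $a_j$-strongly concave, so \eqref{coord} and Pinsker's inequality give
\[
\delta_j=\gamma_j[B_j^*-B_j(\mu_j,\sigma_j)]+\KL(\mathrm{Ber}(\gamma_j)\|\mathrm{Ber}(\gamma_j'))\ge\frac{a_j\gamma_j}2(\mu_j-\mu_j')^2+2(\gamma_j-\gamma_j')^2.
\]
It follows that $|\gamma_j-\gamma_j'|\le\sqrt{\delta_j}$ and $|\gamma_j\mu_j-\gamma_j'\mu_j'|\le CN^2\sqrt{\delta_j}$. Also $\sum_j\sqrt{\delta_j}\le\sqrt{N\delta}$.

Next let $f(z)=\varphi(\sqrt z)$. Its derivative $f'(z)=\omega(\sqrt z)/2=\sum_{k\ge1}(z+(2k-1)^2\pi^2)^{-1}$ is decreasing and Lipschitz on $[0,\infty)$. Therefore
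\[
f(z)+f'(z)(z'-z)-f(z')\ge c(f'(z)-f'(z'))^2.
\]
The decrease due to updating $\eta$ is the sum over $i$ of the left side at $z=\eta_i^2$ and $z'=(\eta_i')^2$. Hence $|\omega(\eta_i)-\omega(\eta_i')|\le C\sqrt\delta$ for all $i$, and each entry of $\Sigma$ changes by at most $C\sqrt\delta$.

Now compare the values of $a_j,b_j,\rho_j$ used to update the $j$th factor with their values at the end of the sweep. They differ by at most
\[
C\sqrt\delta,\qquad CN^{5/2}\sqrt\delta,\qquad C\ell\sqrt{N\delta},
\]
respectively. The last bound holds because $|\log(w(s+1)/w(s))|\le C\ell$ by \eqref{ratio}, and the law of $N_j$ changes by at most $\sum_k|\gamma_k-\gamma_k'|$ in total variation. Consequently $B_j$ changes by at most $CN^{9/2}\sqrt\delta$ on $\{|\mu|,\sigma\le CN^2\}$, which contains both its old and its new maximizer.

If $\delta\le cN^{-9}$, the changes in $B_j$ and $\rho_j$ are each at most $1/2$. Then \eqref{near} holds and the algorithm stops. Every other sweep lowers the objective by more than $cN^{-9}$, and the total decrease is at most $N$.
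\end{proof}

\subsection{An inconsistent fixed point}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The prior satisfies \eqref{prior} with $A_1=A_2=1$, $A_3=6$ and $A_4=4$. So $c_0=6$, and $\rho_j=5\ell$ for all $j$. We describe the normalized design, for which $\theta_{0,1}=8\sqrt m$ and $1/p\le\lambda\le\sqrt\ell/8$.

\textbf{The design.} Let $G=\{2,\dots,65\}$. Split the first $64m$ rows into groups of size $m$ indexed by $G$. For $j\in G$, let $X_{\cdot j}$ be $m^{-1/2}$ times the indicator of group $j$, and put $X_{\cdot1}=\frac18\sum_{j\in G}X_{\cdot j}$. The remaining columns vanish on the first $64m$ rows and have entries $\pm(64m)^{-1/2}$ on the others. Choose the signs so that the inner products between these columns tend to zero uniformly. Random signs achieve this by Hoeffding's inequality.

All columns have unit norm, and $\upk(C_0)\le3$ for large $m$. We have $x_i^T\theta_0=1$ on the first $64m$ rows and $x_i^T\theta_0=0$ on the rest, so $W_{ii}\ge\varphi''(1)$. A unit vector $v$ in the cone has $|v_1|\ge1/7$, and
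\[
\|Xv\|_2\ge|X_{\cdot1}^TXv|\ge(1-6/8)|v_1|\ge1/28.
\]
Also $|x_i^Tv|\le7/\sqrt m$ for $v\in\mV$. Thus \eqref{D1} and \eqref{D2} hold with $R=\sqrt m/7$ and $\kappa=\varphi''(1)/784$.

\textbf{The fixed point.} Let $\mathcal K$ be the compact convex set of pairs $(\eta,\bar\theta_{G^c})$ with $\eta\in[0,2]^n$ and $\|\bar\theta_{G^c}\|_1\le1$. Given such a pair, we build $Q$ in two steps. First compute the optimal factors for $j\in G$. This is possible because $\Sigma_{jk}=0$ for distinct $j,k\in G$. Then compute the optimal factors for $k\notin G$, using the given means on $G^c$ and the means $\gamma_j\mu_j$ on $G$.

The map $(\eta,\bar\theta_{G^c})\mapsto(\eta(Q),E^Q\theta_{G^c})$ is continuous, and any fixed point gives a stationary $Q$. We show that it sends $\mathcal K$ into itself for large $m$.

On $\mathcal K$, every $a_j$ is at least $\omega(2)>0.19$. For $j\in G$, on $\mA$,
\[
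b_j=-y_j+a_j\bar\theta_1/8=-\varphi'(1)\sqrt m+O(\sqrt\ell),\qquad0<\varphi'(1)<0.232.
\]
By \eqref{quad}, $|\mu_j|\le1.25\sqrt m$ and $\sigma_j\le3$. Moreover $B_j^*\ge B_j(-b_j/a_j,1)\ge cm$, so $1-\gamma_j\le e^{-cm}$. Using $|a_j\mu_j+b_j|\le\lambda$,
\[
|b_1|=\frac18\Big|\sum_{j\in G}(a_j\gamma_j\mu_j-y_j)\Big|\le8\lambda+\frac14+o(1)\le\sqrt\ell+1.
\]
For $k>65$ we have $|y_k|=|\xi_k|\le\sqrt\ell$, so again $|b_k|\le\sqrt\ell+1$. By \eqref{quad}, every $k\notin G$ therefore satisfies
\[
B_k^*\le3\ell,\qquad\gamma_k\le p^{-2},\qquad|\mu_k|+\sigma_k\le C\sqrt\ell.
\]
It follows that $\|E^Q\theta_{G^c}\|_1\le C\sqrt\ell/p\le1$. By Minkowski's inequality,
\[
\eta_i(Q)\le\sum_j|x_{ij}|(E^Q\theta_j^2)^{1/2}\le1.25+C\sqrt{\ell/m}\le2.
\]
Brouwer's theorem now gives a stationary $Q$ with $Q(\theta_1=0)\ge1-p^{-2}$. On the original scale, $\theta_1=0$ implies $\|\theta-\theta_0\|_2\ge8$.
\end{proof}

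\end{document}
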